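\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\spn}{{\rm span}}

\title{A short proof of the exactness of the randomized FEAST algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized FEAST algorithm, due to Yin, extracts eigenpairs of a regular matrix pencil from a subspace generated by a contour integral, using a random left subspace. Suppose that $s$ eigenvalues lie inside the contour and none on it, that the integral is exact, and that the starting and test matrices have $s$ columns and independent, continuously distributed entries. Yin's main theorem says that the projected problem then yields, with probability one, exactly the eigenpairs inside the contour. Its proof rests on the Weierstrass canonical form. We give a self-contained proof that needs no canonical or triangular form. The key fact is that the pencil, multiplied by the principal part of its inverse inside the contour, is a constant matrix. Multiple, defective and infinite eigenvalues are allowed and need no separate treatment. Yin's convergence bounds, which assume that the eigenvalues outside the contour are simple, are also reproved without canonical forms.
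\end{abstract}

\section{Introduction}
In applications such as stability analysis and model reduction, one often needs only those eigenvalues that fall in a prescribed part of the complex plane. Let $A,B\in\mathbb{C}^{n\times n}$ and let $\Gamma$ be a closed curve. The task is to find all solutions of
\begin{equation}\label{eq:gep}
A{\bf x}=\lambda B{\bf x},\qquad {\bf x}\neq 0,
\end{equation}
with $\lambda$ inside $\Gamma$.

The Sakurai--Sugiura method \cite{ss} and Polizzi's FEAST algorithm \cite{polizzi} approach this task by integrating the resolvent along $\Gamma$. FEAST was designed for Hermitian definite problems, and its orthogonal projection step can break down on other pencils. Yin, Chan and Yeung \cite{YCY} repaired this by taking as left subspace the image of the search subspace under $B$. Yin \cite{Yin} then showed that a random left subspace serves the same purpose, and named the resulting method RFEAST. The main theorem of that paper, \cite[Theorem 4.1]{Yin}, concerns an exactly evaluated integral and continuously distributed random matrices with one column for each wanted eigenvalue. It states that the projected problem delivers precisely the wanted eigenpairs.

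The proofs in \cite{Yin,YCY}, like the related analyses in \cite{IS,IDS}, start from the Weierstrass canonical form. In this paper we prove Yin's theorem, for all regular pencils, from the partial fraction expansion of the resolvent. Apart from the residue theorem for rational functions and Fubini's theorem, we use only elementary facts about ranks, traces and determinants. No result of the papers just cited is assumed. The contribution is the proof: the theorem is Yin's, and the spectral identities met along the way are classical.

Section 2 describes RFEAST, and Section 3 recalls how its exactness was proved. Section 4 contains the new proof and the convergence analysis. In Section 5 we compare the argument with related work and give the sources of its ideas.

We write $\spn\{X\}$, $X^*$ and $\tr X$ for the column space, conjugate transpose and trace of $X$. A matrix is called \emph{continuously random} if its entries are independent real or complex random variables, none of which takes any single value with positive probability. Matrices with i.i.d.\ entries from a continuous distribution are of this kind.

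\section{Introduction to RFEAST}
Put
\[
L(z)=zB-A,\qquad p(z)=\det L(z),\qquad G(z)=L(z)^{-1}.
\]
We assume throughout that the pencil is regular, that is, $p\not\equiv0$. Then $G$ is a matrix of rational functions. The finite eigenvalues $\lambda_1,\ldots,\lambda_d$ are the roots of $p$, repeated according to multiplicity. Let $\Gamma$ be a positively oriented simple closed contour through no eigenvalue, and let $\lambda_1,\ldots,\lambda_s$, $s\ge1$, be the eigenvalues inside it. Define
\begin{equation}\label{eq:FQ}
F=\frac{1}{2\pi\sqrt{-1}}\oint_\Gamma G(z)\,dz,\qquad Q=FB.
\end{equation}
In its exact form, RFEAST draws two $n\times s$ matrices $Y$ and $R$, forms
\begin{equation}\label{eq:proj}
U=QY,\qquad \widetilde A=R^*AU,\qquad \widetilde B=R^*BU,
\end{equation}
solves $\widetilde A{\bf y}=\lambda\widetilde B{\bf y}$, and returns the pairs $(\lambda,U{\bf y})$.

The reason for applying $Q$ is easy to see. An eigenpair $(\lambda,{\bf x})$ of (\ref{eq:gep}) satisfies $L(z){\bf x}=(z-\lambda)B{\bf x}$. Hence
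\begin{equation}\label{eq:eig}
G(z)B{\bf x}=\frac{{\bf x}}{z-\lambda},\qquad\mbox{and so}\quad Q{\bf x}={\bf x}\quad\mbox{if $\lambda$ is inside $\Gamma$}.
\end{equation}

\section{The proof by the Weierstrass form}
The argument of \cite{Yin}, including the parts imported from \cite{YCY}, has five stages.
\begin{enumerate}
\item The whole pencil is brought to Weierstrass form.
\item The finite and infinite Jordan blocks are inverted and integrated, giving a formula for $Q$.
\item Two random $s\times s$ matrices are shown to be nonsingular, because the zero set of a nonzero polynomial has measure zero.
\item The projected pencil is factored, which identifies its eigenvalues.
\item Its eigenvectors are identified through the Jordan chains.
\end{enumerate}
We keep the factorization of stage 4. Lemma \ref{lem:main} below replaces stages 1 and 2, and stage 5 reduces to (\ref{eq:eig}). For stage 3 it is enough that a nontrivial linear equation in one unknown has only one solution.

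\section{A proof without canonical forms}
We first treat the exact method (\ref{eq:proj}), and then the iteration in which the integral is replaced by a quadrature rule.

\subsection{The derivation of the main theorem}
All the spectral information we need can be read from a rank factorization of $F$.

\begin{lemma}\label{lem:main}
Let $r={\rm rank}(F)$, write $F=XE$ with $X\in\mathbb{C}^{n\times r}$ and $E\in\mathbb{C}^{r\times n}$, and put $H=EAX$. Then $r=s$, the eigenvalues of $H$ are $\lambda_1,\ldots,\lambda_s$ counting multiplicity, and
\begin{equation}\label{eq:pair}
EBX=I,\qquad L(z)X=BX(zI-H).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_0$ be the sum of the principal parts of $G$ at its poles inside $\Gamma$. The residues at these poles add up to $F$, so $G_0(z)=F/z+O(z^{-2})$ as $z\to\infty$. In the identity
\[
G_0L=I-(G-G_0)L,
\]
the left side can have poles only inside $\Gamma$, while the right side has none there. Thus $G_0L$ is a polynomial. It tends to $FB$ at infinity, so it is constant. The same reasoning applies to $LG_0$, and therefore
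\begin{equation}\label{eq:key}
G_0L=FB,\qquad LG_0=BF.
\end{equation}

Integrating $G_0=GBF$ along $\Gamma$ gives $F=FBF$, that is, $XE=X(EBX)E$. Since $X$ and $E$ have rank $r$, we get $EBX=I$. Consequently $X=FBX$, and by (\ref{eq:key}),
\[
LX=L(G_0L)X=(LG_0)LX=BX(ELX)=BX(zI-H).
\]
This proves (\ref{eq:pair}). It also shows that $G_0=GBXE=X(zI-H)^{-1}E$, whence
\begin{equation}\label{eq:trace}
\tr(G_0B)=\tr\big((zI-H)^{-1}EBX\big)=\tr\big((zI-H)^{-1}\big).
\end{equation}

Differentiating $p(z+\varepsilon)=p(z)\det(I+\varepsilon G(z)B)$ at $\varepsilon=0$ gives Jacobi's formula
\[
\tr(GB)=\frac{p'(z)}{p(z)}=\sum_{i=1}^d\frac{1}{z-\lambda_i}.
\]
Taking principal parts inside $\Gamma$ evaluates the left side of (\ref{eq:trace}). The same formula for the pencil $zI-H$ evaluates the right side. With $\mu_1,\ldots,\mu_r$ the eigenvalues of $H$, we obtain
\[
\sum_{i=1}^s\frac{1}{z-\lambda_i}=\sum_{i=1}^r\frac{1}{z-\mu_i}.
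\]
(If $r$ were $0$, the right side would be an empty sum.) Comparing poles and residues shows that the two lists agree up to order.
\end{proof}

Randomness enters only through the next lemma, a version of \cite[Lemma 3.1]{YCY}.

\begin{lemma}\label{lem:rand}
Let $C\in\mathbb{C}^{t\times n}$ be a fixed matrix of rank $t$, and let $Y$ be a continuously random $n\times t$ matrix. Then $CY$ is nonsingular with probability one.
\end{lemma}

\begin{proof}
Let $j\le t$, fix the columns ${\bf y}_1,\ldots,{\bf y}_{j-1}$ of $Y$, and choose ${\bf w}\ne0$ in $\mathbb{C}^t$ orthogonal to $C{\bf y}_1,\ldots,C{\bf y}_{j-1}$. The row ${\bf w}^*C$ has a nonzero entry, say the $i$th. Once the other entries of ${\bf y}_j$ are fixed, ${\bf w}^*C{\bf y}_j$ vanishes for only one value of the $i$th entry of ${\bf y}_j$. By Fubini's theorem, each column of $CY$ therefore lies in the span of the preceding ones with probability zero.
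\end{proof}

We can now prove \cite[Theorem 4.1]{Yin}, with multiplicities and eigenspaces made explicit.

\begin{theorem}\label{thm:main}
Let $zB-A$ be regular, with eigenvalues $\lambda_1,\ldots,\lambda_s$ inside $\Gamma$ and none on $\Gamma$. Let $Y$ and $R$ be continuously random $n\times s$ matrices, and define $U,\widetilde A,\widetilde B$ by {\rm(\ref{eq:proj})}. Then the following hold with probability one.
\begin{itemize}
\item[{\rm(a)}] $\widetilde B$ is nonsingular, and the eigenvalues of $z\widetilde B-\widetilde A$ are $\lambda_1,\ldots,\lambda_s$, counting multiplicity.
\item[{\rm(b)}] For each such eigenvalue $\lambda$, the map ${\bf y}\mapsto U{\bf y}$ is a bijection from $\ker(\lambda\widetilde B-\widetilde A)$ onto $\ker(\lambda B-A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $X,E,H$ from Lemma \ref{lem:main}. Because $EBX=I$, both $EB$ and $BX$ have rank $s$. Lemma \ref{lem:rand}, applied to $(EB)Y$ and $(BX)^*R$, shows that $Z=EBY$ and $W=R^*BX$ are nonsingular with probability one. Then $U=XZ$ has rank $s$, and (\ref{eq:pair}) gives
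\begin{equation}\label{eq:fact}
L(z)U=BX(zI-H)Z,\qquad z\widetilde B-\widetilde A=W(zI-H)Z.
\end{equation}
The second identity proves (a). The two together show that $L(\lambda)U$ and $\lambda\widetilde B-\widetilde A$ have the same null space. Finally, (\ref{eq:eig}) gives $\ker L(\lambda)\subseteq\spn\{Q\}\subseteq\spn\{X\}=\spn\{U\}$, and (b) follows.
\end{proof}

The proof does not need $R$ to be independent of $Y$. Indeed, since $\widetilde B=WZ$, it shows that (a) and (b) hold for any $R$ and $Y$ that make $\widetilde B$ nonsingular. When $Z$ is nonsingular, this includes the choice $R=BU$ of \cite{YCY}.

Continuity of the distribution and the words ``with probability one'' are implicit in \cite[Theorem 4.1]{Yin}. They come from \cite[Lemma 3.2]{Yin}, which its proof invokes. Continuity cannot be dropped. Let $A$ be the $2\times2$ matrix of ones, $B=I$, and $\Gamma$ the unit circle. Then $s=1$ and $U$ is a multiple of $[1,-1]^T$. If the i.i.d.\ entries of $R$ have an atom, they coincide with positive probability, and in that event $\widetilde A=\widetilde B=0$.

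\subsection{Convergence analysis}
In computations, a quadrature rule with nodes $z_j\in\Gamma$ and weights $\omega_j$ replaces the integral. Define
\[
\widetilde Q=\frac{1}{2\pi\sqrt{-1}}\sum_{j=1}^q\omega_jG(z_j)B,
\qquad
\tilde f(\mu)=\frac{1}{2\pi\sqrt{-1}}\sum_{j=1}^q\frac{\omega_j}{z_j-\mu}.
\]
By (\ref{eq:eig}), $\widetilde Q{\bf x}=\tilde f(\lambda){\bf x}$ for every eigenpair of (\ref{eq:gep}). RFEAST sets $U^{(1)}=\widetilde QY$, where $Y$ now has $t$ columns, and obtains $U^{(k+1)}$ by applying $\widetilde Q$ to the orthonormal QR factor of $U^{(k)}$. By induction,
\begin{equation}\label{eq:span}
\spn\{\widetilde Q^kY\}\subseteq\spn\{U^{(k)}\}.
\end{equation}
Let $\Pi_k$ be the orthogonal projector onto $\spn\{U^{(k)}\}$. Following \cite{Yin}, we assume that the eigenvalues can be numbered so that
\begin{equation}\label{eq:order}
|\tilde f(\lambda_1)|\ge\cdots\ge|\tilde f(\lambda_s)|>|\tilde f(\lambda_{s+1})|\ge\cdots\ge|\tilde f(\lambda_d)|.
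\end{equation}

The next result is \cite[Theorem 4.2]{Yin}, where our $\lambda_t$ is called $\lambda_{l'}$. The eigenvalues outside $\Gamma$ are assumed there to be simple, and this is taken to include the vanishing of the nilpotent Weierstrass block. The latter condition says that ${\rm rank}(B)=d$. Our proof adapts the standard argument for subspace iteration \cite[Chapter 5]{saad}.

\begin{theorem}\label{thm:conv}
Assume {\rm(\ref{eq:order})}, that $\lambda_{s+1},\ldots,\lambda_d$ are simple, and that ${\rm rank}(B)=d$. Let $Y$ be a continuously random $n\times t$ matrix with $s<t\le d$. With probability one, for every eigenpair $(\lambda,{\bf x})$ with $\lambda$ inside $\Gamma$ there are vectors ${\bf v}_k\in\spn\{U^{(k)}\}$ and a number $\tau$, independent of $k$, such that
\begin{equation}\label{eq:conv}
\|(I-\Pi_k){\bf x}\|_2\le\|{\bf x}-{\bf v}_k\|_2\le\tau\left(\frac{|\tilde f(\lambda_t)|}{|\tilde f(\lambda)|}\right)^k,\qquad k\ge1.
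\end{equation}
\end{theorem}

\begin{proof}
Let ${\bf x}_{t+1},\ldots,{\bf x}_d$ be eigenvectors for $\lambda_{t+1},\ldots,\lambda_d$, and let ${\bf x}_{d+1},\ldots,{\bf x}_n$ be a basis of $\ker B$. Fix $\sigma\in\Gamma$. By (\ref{eq:eig}), the first group consists of eigenvectors of $M=G(\sigma)B$ for distinct nonzero eigenvalues, and the second lies in $\ker M$. So these $n-t$ vectors are independent, and their span is the null space of some $t\times n$ matrix $C$ of rank $t$.

By Lemma \ref{lem:rand}, $CY$ is nonsingular with probability one. Put ${\bf c}=(CY)^{-1}C{\bf x}$. Then $C({\bf x}-Y{\bf c})=0$, so ${\bf x}-Y{\bf c}=\sum_{i>t}\alpha_i{\bf x}_i$ for some scalars $\alpha_i$. Apply $\widetilde Q^k$, which annihilates $\ker B$, and divide by $\tilde f(\lambda)^k$, which is nonzero by (\ref{eq:order}):
\begin{equation}\label{eq:err}
{\bf x}-{\bf v}_k=\sum_{i=t+1}^d\alpha_i\left(\frac{\tilde f(\lambda_i)}{\tilde f(\lambda)}\right)^k{\bf x}_i,
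\qquad {\bf v}_k:=\frac{\widetilde Q^kY{\bf c}}{\tilde f(\lambda)^k}.
\end{equation}
Now (\ref{eq:span}) and (\ref{eq:order}) give (\ref{eq:conv}) with $\tau=\sum_{i=t+1}^d|\alpha_i|\,\|{\bf x}_i\|_2$.
\end{proof}

If $\tilde f(\lambda_t)\neq0$, the condition on ${\rm rank}(B)$ can be omitted. Since $L(z)=L(\sigma)(I+(z-\sigma)M)$ and $\deg p=d$, the matrix $M$ has exactly $d$ nonzero eigenvalues, counting multiplicity. Hence $\ker M^n$ has dimension $n-d$, and we may use it in place of $\ker B$. As $\widetilde Q$ is the product of $M$ and a matrix commuting with $M$, (\ref{eq:err}) holds for $k\ge n$. Enlarging $\tau$ covers the finitely many smaller $k$.

The residual bound \cite[Theorem 4.3]{Yin} follows by the same step as in that paper. Let $P_k$ be any projector onto $\spn\{U^{(k)}\}$, such as the oblique one defined by the random left subspace. Since $L(\lambda){\bf x}=0$, we have $P_kL(\lambda)\Pi_k{\bf x}=-P_kL(\lambda)(I-\Pi_k)^2{\bf x}$. Thus (\ref{eq:conv}) implies
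\[
\|P_k(A-\lambda B)\Pi_k{\bf x}\|_2\le\|P_k(A-\lambda B)(I-\Pi_k)\|_2\;\tau\left(\frac{|\tilde f(\lambda_t)|}{|\tilde f(\lambda)|}\right)^k.
\]

\section{Comparisons with earlier work}
We consider first the literature on eigensolvers, and then the classical theory of the resolvent.

\subsection{Comparisons with analyses of eigensolvers}
The closest proofs are those of \cite{Yin,YCY}. The second identity in (\ref{eq:fact}) is their factorization, with $H$ in place of a Jordan matrix. A deterministic precursor is due to Ikegami and Sakurai \cite{IS}. In these works, the factors and their ranks are supplied by the Weierstrass theorem. An ordered generalized Schur form could be used instead, which would avoid Jordan blocks but still require a reduction of the whole pencil. In Lemma \ref{lem:main}, any rank factorization of $F$ will do, and the single identity $EBX=I$ supplies both rank conditions.

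Factoring the integral of the resolvent to obtain a small matrix with the wanted eigenvalues is the idea of Beyn's method \cite{Beyn}. Brennan, Embree and Gugercin \cite{BEG} interpret such methods as realizations of the principal part $G_0$. Both papers treat nonlinear problems and rely on Keldysh's theorem for a representation of the form $X(zI-H)^{-1}E$. For pencils, we obtained this representation directly from (\ref{eq:key}).

Shao \cite[Lemma 1]{Shao} gives a short proof that a generic left subspace recovers a simple eigenpair whose eigenvector lies in the search subspace. That lemma allows nonlinear problems and arbitrary search subspaces. It does not cover multiple eigenvalues or address the subspace generated by the integral.

\subsection{Comparisons with resolvent theory}
Deriving spectral facts from expansions of the resolvent is a classical technique; see Kato \cite[Section I.5]{Kato} and Campbell and Daners \cite{CD}. For operator pencils, the identities $FBF=F$ and $L(FB)=(BF)L$ can be found in \cite[Section IV.1]{GGK}, and the same projections are built from Laurent coefficients in \cite{AHV}. The usual proof of $FBF=F$ integrates the resolvent equation over two nested contours. Here both identities are read off from (\ref{eq:key}).

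It is also standard to count eigenvalues by integrating $\tr(GB)$. We keep the whole principal part of this trace, so that one computation gives the rank of $F$, the eigenvalues of $H$ and their multiplicities.

\section{Conclusions}
We have proved Yin's exactness theorem for arbitrary regular pencils from the identities $G_0L=FB$ and $LG_0=BF$, one trace computation, and an elementary lemma on random matrices. The same lemma gives Yin's convergence bounds under their original hypotheses. Neither argument uses the Weierstrass form or Jordan chains.

\end{document}
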